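# Representation Capacity of Sinkhorn Bisimulation Metrics

Claude

*Autonomous unpublished manuscript*

## Abstract

Sinkhorn bisimulation metrics compare states of a Markov decision process (MDP) through couplings that share at most $1/\zeta$ nats per transition. They interpolate between exact bisimulation metrics ($\zeta=0$) and MICo ($\zeta=\infty$). We ask how many abstract states are needed, regardless of the size of the MDP, to reproduce such a metric to accuracy $\epsilon$. This number is exponential in the horizon $H$ for MICo and at least a tower of exponentials for the exact metric. We prove that it is doubly exponential for every intermediate $\zeta$. For the metric of order $p$, normalized to $[0,1]$, its double logarithm is of order $H/(\zeta\epsilon^p)$, up to an additive term of $H$ times logarithmic factors. The upper bound rests on a new lemma for information-constrained optimal transport, which estimates the transport cost from samples whose costs are known with decreasing accuracy. Lastly, we show that a finite information budget discards geometry. Two states can be a constant apart in the exact metric while their Sinkhorn distances to every state of every Markov chain agree to an inverse-tower error.

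## 1 Introduction

Bisimulation metrics measure how differently two states behave (Ferns et al., 2004; Castro, 2020). In reinforcement learning they often serve as targets for an encoder, whose codes should determine the distances between the encoded states (Zhang et al., 2021; Castro et al., 2021). The choice of metric therefore fixes how much the encoder must remember about a state.

Kemertas & Jepson (2022) placed several such metrics in one family. Their $(p,\zeta)$-Sinkhorn bisimulation metrics use transport of order $p$ and restrict each coupling to mutual information at most $1/\zeta$. They observed that distances grow with $p$ and $\zeta$, so that thresholding them yields finer partitions. They also tested empirically whether the cheaper metrics retain the geometry of the exact one. This suggests a question about the family itself: how many states can each member tell apart?

In this paper we answer the question in the worst case over finite MDPs. Let $N$ be the number of abstract states needed to reproduce the metric to accuracy $\epsilon$, and let $H=1/(1-\gamma)$. For $0<\zeta<\infty$ we prove upper and lower bounds on $\log\log N$ with the same leading term, $H/(\zeta\epsilon^p)$. For a fixed tolerance in the normalization that Kemertas & Jepson use for policy iteration, the bounds match up to constants as $H\to\infty$. Thus any fixed information budget, however large, reduces the tower of exponentials required by the exact metric to two exponentials. Any positive budget, however small, requires both of them. To our knowledge, these are the first bounds on the representation size of the intermediate metrics. Appendix B discusses related work and the techniques we borrow.

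## 2 Background

### 2.1 Setting

We consider finite MDPs $\langle\mathcal S,\mathcal A,\mathcal P,R,\gamma\rangle$ with $R\in[0,1]$ and $H=1/(1-\gamma)\ge2$. The action set and discount are common to all MDPs being compared, while $\mathcal S$ is arbitrary. Fixing a policy $\pi$ gives a one-action MDP $(R_\pi,\mathcal P_\pi)$, which we call a chain. Our results for $|\mathcal A|=1$ are therefore results on $\pi$-bisimulation.

Logarithms are natural. The letter $c$ denotes absolute constants, and $c_p,c_p'$ denote positive constants depending only on $p$. We set $\mathrm{tow}(0)=1$ and $\mathrm{tow}(t+1)=e^{\mathrm{tow}(t)}$.

### 2.2 Sinkhorn Bisimulation Metrics

Let $\zeta\in[0,\infty]$ and write $\kappa=1/\zeta$ for the information budget. For distributions $\mu,\nu$ on finite sets and a cost $C\ge0$, the information-constrained transport cost (Cuturi, 2013) is
$$
\mathcal T(C;\mu,\nu)=\min\big\{\mathbb E_\omega C:\ \omega\text{ couples }\mu\text{ and }\nu,\ D_{\rm KL}(\omega\,\|\,\mu\otimes\nu)\le\kappa\big\}.
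$$

**Definition 2.1** ($(p,\zeta)$-Sinkhorn bisimulation metric; Kemertas & Jepson, 2022). For $p\in[1,\infty)$, $d^\zeta:\mathcal S\times\mathcal S\to[0,1]$ is the unique solution of
$$
d(s,s')=\max_{a\in\mathcal A}\Big\{(1-\gamma)|R(s,a)-R(s',a)|+\gamma\,\mathcal T\big(d^p;\mathcal P(s,a),\mathcal P(s',a)\big)^{1/p}\Big\}.\tag{1}
$$

Existence and uniqueness follow from the Banach fixed-point theorem, since Minkowski's inequality gives, for any nonnegative functions $d,d'$,
$$
\big|\mathcal T(d^p;\mu,\nu)^{1/p}-\mathcal T(d'^p;\mu,\nu)^{1/p}\big|\le\|d-d'\|_\infty.\tag{2}
$$
States of different MDPs are compared in their disjoint union.

The function $d^0$ is the exact bisimulation pseudometric of order $p$. For chains and $p=1$, $d^\infty$ is MICo. In general $d^\zeta$ is symmetric and satisfies the triangle inequality, but $d^\zeta(s,s)$ may be positive. Mutual information never exceeds the entropy of a marginal, so (Kemertas & Jepson, 2022, Appendix C)
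$$
\text{if every }\mathcal P(s,a)\text{ has entropy at most }\kappa,\text{ then }d^\zeta=d^0.\tag{3}
$$

## 3 Theoretical Analysis

In this section, we first define capacity and record its size at the two ends of the family. We then state a sampling lemma for $\mathcal T$ and use it to summarize states by random messages. This leads to the main theorem and its consequences. Proofs are in Appendix A.

### 3.1 Abstractions That Preserve the Metric

**Definition 3.1** (Faithful abstractions and capacity). An abstraction $\Phi:\mathcal S\to\widetilde{\mathcal S}$ is *$\epsilon$-faithful* if
$$
\Phi(s)=\Phi(s')\ \Rightarrow\ |d^\zeta(s,z)-d^\zeta(s',z)|\le\epsilon\quad\text{for all }z\in\mathcal S.\tag{4}
$$
The *capacity* $N_{p,\zeta}(\epsilon)$ is the least $N$ such that every finite MDP has an $\epsilon$-faithful abstraction with $|\widetilde{\mathcal S}|\le N$.

Under (4), $d^\zeta$ varies by at most $2\epsilon$ on each product of two cells. Hence some function of $(\Phi(s),\Phi(s'))$ approximates $d^\zeta(s,s')$ to accuracy $\epsilon$. Conversely, any encoder that admits a decoder of accuracy $\epsilon/2$ satisfies (4). Up to this factor of two, $\log_2N_{p,\zeta}(\epsilon)$ is the number of bits per state needed to store the metric.

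The usual aggregation rule merges states at distance at most $\epsilon$. It is faithful by the triangle inequality, but it can be wasteful. Suppose all states of a chain have the same transition law, which puts half its mass on states of reward $0$ and half on states of reward $1$. If $\kappa<\log2$, all distances are bounded away from zero, so a small threshold merges nothing. Yet grouping states by reward is $0$-faithful.

The two ends of the family can be treated by standard arguments. We include them as benchmarks.

**Proposition 3.2** (The endpoints). *Let $0<\epsilon\le1/70$ and $|\mathcal A|=1$.*

*(i) For MICo, $H/16\le\log N_{1,\infty}(\epsilon)\le c\,(H/\epsilon)\log(1/\epsilon)$.*

*(ii) For every $p$ and all $H$ above an absolute constant, some chain has $\mathrm{tow}(\lfloor H/4\rfloor)$ or more states at pairwise $d^0$-distance greater than $1/70$. In particular, $N_{p,0}(\epsilon)\ge\mathrm{tow}(\lfloor H/4\rfloor)$.*

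The tower arises because a state is a distribution over states, which are distributions over states, and so on. An intermediate metric still solves a transport problem at each of these levels. One might therefore expect it to inherit the tower.

### 3.2 Optimal Transport from Graded Samples

A coupling with budget $\kappa$ can spend about $k$ nats on a fraction $\kappa/k$ of its mass. Detecting such a match takes a number of samples exponential in $k$. Since errors accumulate over $H$ steps, this suggests a sampling tree with branching factor $e^{O(\kappa H/\epsilon^p)}$. Such a tree has $H^2$ in the exponent of its size.

To reduce $H^2$ to $H$, we use the fact that a match carrying little mass need not be evaluated accurately. In the next lemma, the error allowed in a sampled cost grows with the logarithm of its position in the sample.

**Lemma 3.3** (Graded sampling). *Let $0<\kappa<\infty$, $\tau>0$ and $\xi,\beta\in(0,1/2]$. Let $J$ be the least positive integer with $2^J\ge16\kappa/\xi$, and put*
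$$
\Lambda_j=e^{2^j}\ \ (j\ge1),\qquad\delta_1=0,\qquad\delta_j=2^j\tau\ \ (j\ge2).
$$
*There exist a number $1\le M\le c\,((\kappa+1/\kappa)/\xi)^c\log(1/\beta)$ and a function $\mathrm{Est}$ with the following property, where $m_j=\lceil M\Lambda_j^4\rceil$.*

*Let $\mu,\nu$ be any distributions on finite sets and $C$ any cost with values in $[0,1]$. Draw $x_1,\dots,x_{m_J}\sim\mu$ and $y_1,\dots,y_{m_J}\sim\nu$ independently. With probability at least $1-\beta$, every tuple of matrices $Z_j\in\mathbb R^{m_j\times m_j}$ with*
$$
|Z_j(i,k)-C(x_i,y_k)|\le\delta_j\qquad(j\le J,\ \ i,k\le m_j)\tag{5}
$$
*satisfies $|\mathrm{Est}(Z_1,\dots,Z_J)-\mathcal T(C;\mu,\nu)|\le80\kappa\tau+\xi$.*

The function $\mathrm{Est}$ sees only the matrices. The errors in (5) may be adversarial, and no regularity of $C$ is assumed.

We apply the lemma recursively, giving later children of a node smaller subtrees. From here on,
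$$
\Gamma=\log\big(|\mathcal A|\,H\,(\zeta+1/\zeta)/\epsilon\big).
$$

**Lemma 3.4** (Independent messages determine the metric). *Let $0<\zeta<\infty$ and $0<\epsilon\le1/2$. There exist a finite set $\mathcal M$ with*
$$
\log\log|\mathcal M|\le c_p'\Big(\frac H{\zeta\epsilon^p}+H\,\Gamma\log\frac1\epsilon\Big),
$$
*a function $D:\mathcal M^2\to[0,1]$, and a distribution $\rho_s$ on $\mathcal M$ for every state $s$ of every finite MDP, such that for all $s,s'$,*
$$
\mathbb E_{(\sigma,\sigma')\sim\rho_s\otimes\rho_{s'}}\big|D(\sigma,\sigma')-d^\zeta(s,s')\big|\le3\epsilon/8.
$$

The two messages share no randomness. This lets us use an argument of Babai & Kimmel (1997), which replaces such messages by deterministic codes of roughly squared length.

### 3.3 Capacity under a Finite Information Budget

**Theorem 3.5** (Capacity of Sinkhorn bisimulation metrics). *Let $p\ge1$ and $0<\zeta<\infty$.*

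*(i) For every $0<\epsilon\le1/2$,*
$$
\log\log N_{p,\zeta}(\epsilon)\le c_p'\Big(\frac H{\zeta\epsilon^p}+H\,\Gamma\log\frac1\epsilon\Big).\tag{6}
$$
*The bound is achieved by one encoder, defined on the states of all finite MDPs, for which (4) holds for every state $z$ of every finite MDP.*

*(ii) There is an absolute $\epsilon_0>0$ such that, if $0<\epsilon\le\epsilon_0$ and $H\ge c_p'(1+\zeta)\Gamma$, then*
$$
\log\log N_{p,\zeta}(\epsilon)\ge c_p\,\frac H{\zeta\epsilon^p}.\tag{7}
$$

Under the hypotheses of (ii), the bounds match up to constants whenever $\zeta\epsilon^p\,\Gamma\log(1/\epsilon)\le1$. This covers the normalization of Kemertas & Jepson (2022), which weights the reward term by $1$ and so multiplies all distances by $H$. A fixed tolerance $\epsilon'$ there corresponds to $\epsilon=\epsilon'/H$ here. For fixed $\zeta,\epsilon',|\mathcal A|$ and all sufficiently large $H$,
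$$
\log\log N_{p,\zeta}(\epsilon'/H)=\Theta_p\Big(\frac{H^{p+1}}{\zeta\,\epsilon'^{\,p}}\Big).\tag{8}
$$

For chains and a fixed small $\epsilon$ in our normalization, the dependence on $H$ is as follows.

| Metric | Abstract states needed |
|---|---|
| MICo | $\exp(\Theta(H))$ |
| Any fixed $p\ge1$ and $0<\zeta<\infty$ | between $\exp\exp(\Omega(H))$ and $\exp\exp(O(H\log H))$ |
| Exact bisimulation | at least $\mathrm{tow}(\lfloor H/4\rfloor)$ |

The lower-bound construction explains the leading term. A state that is left with probability $q\approx\epsilon^p/H$ per step is left within the horizon with probability about $\epsilon^p$. A metric of order $p$ sees this event at scale $\epsilon$. Because the event is rare, the budget suffices to match $e^{\Theta(\kappa/q)}$ destinations exactly. The metric can then distinguish exponentially many sets of destinations.

### 3.4 What a Finite Budget Keeps and Discards

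For chains and $p=1$, the encoder of Theorem 3.5 preserves values. If $z_0$ is absorbing with zero reward, then (1) gives $d^\zeta(s,z_0)=(1-\gamma)V^\pi(s)$. Normalized values thus vary by at most $\epsilon$ in each cell, as they do under the usual aggregation rule. Values alone need far fewer cells, so the capacity measures the cost of keeping the rest of the geometry.

Kemertas & Jepson (2022, Sec. 4) asked whether MICo merely rescales the exact geometry or loses part of it. Comparing capacities answers the corresponding question for the intermediate metrics, even with very large budgets.

**Corollary 3.6** (Loss of geometry). *Fix $p$, let $H$ be sufficiently large, and put $\epsilon=1/\mathrm{tow}(\lfloor H/4\rfloor-3)$. For every $\zeta\in[\epsilon,1/\epsilon]$ there are states $s,s'$ of a finite chain with $d^0(s,s')>1/70$ and*
$$
|d^\zeta(s,z)-d^\zeta(s',z)|\le\epsilon\quad\text{for every state }z\text{ of every finite chain.}
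$$
*In particular, $\big|d^\zeta(s,s')-\frac12d^\zeta(s,s)-\frac12d^\zeta(s',s')\big|\le\epsilon$.*

Thus neither subtracting self-distances nor adding reference states separates $s$ from $s'$ at any practical precision.

## 4 Conclusion

In this work, we bounded the number of abstract states needed to represent a Sinkhorn bisimulation metric. Every finite positive information budget gives doubly exponential capacity, and the parameters $(p,\zeta)$ enter the leading term through $H/(\zeta\epsilon^p)$.

These are worst-case statements about representation size. We have not optimized constants, and we claim no efficient algorithm for the encoder. At fixed normalized accuracy, our bounds on $\log\log N$ differ by a factor $\log H$. We have not determined the capacity at $\zeta=\infty$ when $p>1$ or $|\mathcal A|>1$. Finally, the analysis concerns the constrained metric (1) and does not cover the fixed-penalty variant used in the experiments of Kemertas & Jepson (2022).

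## A Proofs

### A.1 Proof of Lemma 3.3

An *instance* consists of $(\mu,\nu,C)$ together with lists $x_1,\dots,x_{m_J}$ and $y_1,\dots,y_{m_J}$. We may assume that $\mu,\nu$ have full support. We will define representative instances and show that random lists are representative with high probability. We then show that two representative instances compatible with the same matrices have nearly the same transport cost.

Put $\eta=\xi/(60J)$. Unless stated otherwise, $\mathbb E$ is taken under $\mu\otimes\nu$.

**Step 1: Layers of an optimal coupling.** Let $\phi(r)=r\log r-r+1\ge0$. For each $(\mu,\nu,C)$ fix an optimal coupling, and let $h$ be its density with respect to $\mu\otimes\nu$. Then $\mathbb E\phi(h)\le\kappa$. Set $\Lambda_0=0$, and for $0\le j\le J$ define
$$
h_j=\min(h,\Lambda_j),\qquad a_j(x)=\mathbb E_\nu h_j(x,\cdot),\qquad b_j(y)=\mathbb E_\mu h_j(\cdot,y),\qquad q_j=1-\mathbb Eh_j.
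$$
Both $a_j$ and $b_j$ take values in $[0,1]$. The sum of $2^j$ over the $j\ge1$ with $\Lambda_j<h$ is zero if $h\le e^2$, and at most $2\log h$ otherwise. Also $h\log h\le2\phi(h)$ for $h\ge e^2$. Since $q_j=\mathbb E(h-\Lambda_j)_+$, we obtain
$$
\sum_{j=1}^J2^jq_j\le4\kappa,\qquad\text{and hence}\qquad2q_J\le\xi/2.\tag{9}
$$

**Step 2: Duality.** Let $S_\lambda=\min_\omega\{\mathbb E_\omega C+\lambda D_{\rm KL}(\omega\|\mu\otimes\nu)\}$, the minimum being over all couplings. This lies in $[0,1]$ and is nondecreasing in $\lambda$. The product coupling is strictly feasible for $\mathcal T$, so Lagrangian duality gives $\mathcal T=\sup_{0\le\lambda\le1/\kappa}(S_\lambda-\lambda\kappa)$. Rounding $\lambda$ up to the grid $\mathcal G=\{i\eta/\kappa:1\le i\le\lceil1/\eta\rceil\}$ yields
$$
\mathcal T\le\max_{\lambda\in\mathcal G}(S_\lambda-\lambda\kappa)+\eta.\tag{10}
$$

For $\lambda>0$, the minimizer in $S_\lambda$ has density $e^{(f_\lambda(x)+g_\lambda(y)-C(x,y))/\lambda}$ for some potentials $f_\lambda,g_\lambda$ (Cuturi, 2013). Hence $S_\lambda=\mathbb E[f_\lambda+g_\lambda]$. Normalize so that $\mathbb E_\nu e^{g_\lambda/\lambda}=1$. The two marginal equations then give, in turn, $0\le f_\lambda\le1$ and $|g_\lambda|\le1$.

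Suppressing the dependence on $\lambda$, define
$$
\psi_j(u)=\max_{0\le r\le\Lambda_j}\{ur-\lambda\phi(r)\},\qquad\chi_j=Ch_j+\lambda\phi(h_j).
$$
For $j\ge1$ we have $\psi_j(0)=0$ and $\psi_j'(u)=\min(\Lambda_j,e^{u/\lambda})$. Removing the cap shows that $\psi_j(u)\le\lambda(e^{u/\lambda}-1)$, and we also have $\phi(h_J)\le\phi(h)$. Therefore
$$
\mathbb E\big[f_\lambda+g_\lambda-\psi_J(f_\lambda+g_\lambda-C)\big]\ge S_\lambda,\qquad\mathbb E\chi_J\le\mathcal T+\lambda\kappa.\tag{11}
$$

For $j\ge1$, $g\in[-1,1]^n$, a cost row $v\in[0,1]^n$ and $\alpha\in[0,1]$, put
$$
F_{j,g}(v,\alpha)=\max_{|t|\le1}\Big\{\alpha t-\frac1n\sum_{k\le n}\psi_j(t+g_k-v_k)\Big\}.
$$
We claim the mixed-difference bound
$$
\big|F_{j,g}(\tilde v,\alpha)-F_{j,g}(\tilde v,1)-F_{j,g}(v,\alpha)+F_{j,g}(v,1)\big|\le(1-\alpha)\|v-\tilde v\|_\infty.\tag{12}
$$
The function $t\mapsto\frac1n\sum_k\psi_j'(t+g_k-v_k)$ is continuous and rises from $0$ to $\Lambda_j>1$. It is strictly increasing until it reaches $\Lambda_j$. So it equals a given $\alpha\in(0,1]$ at a unique point $t_v(\alpha)$, and monotonicity gives $|t_v(\alpha)-t_{\tilde v}(\alpha)|\le\|v-\tilde v\|_\infty$. The unique maximizer in $F_{j,g}$ is the projection of $t_v(\alpha)$ onto $[-1,1]$. By the envelope theorem it equals $\partial_\alpha F_{j,g}$. Integrating from $\alpha$ to $1$ proves (12).

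**Step 3: Representative instances.** Call an instance *representative* if the following hold for all $\lambda\in\mathcal G$, $1\le j\le J$ and $m,n\in\{m_j,\dots,m_J\}$, and also with the roles of $x$ and $y$ exchanged.

- **(R1)** Each of the functions $a_j$, $h_j$, $\chi_j$ and $f_\lambda+g_\lambda-\psi_j(f_\lambda+g_\lambda-C)$ has average over the pairs $(x_i,y_k)_{i,k\le m}$ within $\eta$ of its mean.
- **(R2)** $\frac1m\sum_{i\le m}\big|a_j(x_i)-\frac1m\sum_{k\le m}h_j(x_i,y_k)\big|\le\eta$.
- **(R3)** For $\alpha\in\{a_j,1\}$ and every $g\in[-1,1]^n$, the function $x\mapsto F_{j,g}\big((C(x,y_k))_{k\le n},\alpha(x)\big)$ has average over $x_1,\dots,x_m$ within $\eta$ of its $\mu$-mean.

Suppose now that the lists are random. The functions in (R1) are bounded by $c(1+1/\kappa)\Lambda_j^2$, so McDiarmid's inequality applies to their averages. The left side of (R2) has expectation at most $\Lambda_j/\sqrt m$. It changes by at most $\Lambda_j/m$ when one sample changes, so the same inequality applies.

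For (R3) we use three facts about the Rademacher complexity $\mathfrak R=\mathbb E\sup_f\frac1m\sum_i\sigma_if(x_i)$, where the $\sigma_i$ are independent random signs (Mohri et al., 2018, Chapters 3, 5 and 9):

- Each one-sided uniform deviation of empirical means has expectation at most $2\mathfrak R$.
- Applying a $\Lambda$-Lipschitz map to each coordinate multiplies $\mathfrak R$ by at most $\Lambda$.
- The complexity of a pointwise maximum of classes is at most the sum of their complexities.

Condition on the $y$'s. The objective defining $F_{j,g}$ is $\Lambda_j$-Lipschitz in $t$. Restricting $t$ to a grid of at most $c\Lambda_j/\eta$ points thus changes $F_{j,g}$ by at most $\eta/4$. For fixed $t$ and $k$, the class $\{x\mapsto\psi_j(t+g_k-C(x,y_k)):|g_k|\le1\}$ is a coordinatewise Lipschitz image of the constants in $[-1,1]$. Its complexity is at most $\Lambda_j/\sqrt m$. Averaging over $k$, changing sign and adding the fixed function $t\alpha(x)$ preserve this bound.

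The maximum over the grid therefore has complexity at most $c\Lambda_j^2/(\eta\sqrt m)$, independently of $n$. Its values are bounded by $4\Lambda_j$, so McDiarmid's inequality applies to the uniform deviation.

In each of (R1)–(R3), then, with probability at least $1-\beta'$ the quantity to be bounded is at most
$$
\frac\eta2+c\,(1+1/\kappa)\frac{\Lambda_j^2}\eta\sqrt{\frac{\log(2/\beta')}m}.
$$
There are at most $cJ^3/\eta$ conditions, and $m\ge M\Lambda_j^4$. By a union bound, the choice
$$
M=c\,(1+1/\kappa)^2\eta^{-4}\log\big(J/(\eta\beta)\big),
$$
with $c$ large enough, makes the instance representative with probability at least $1-\beta$. This $M$ satisfies the bound in the lemma.

**Step 4: Comparing two representative instances.** Suppose two representative instances satisfy (5) with the same matrices. Mark the second by tildes, and write $C_{ik}$ and $\tilde C_{ik}$ for the sampled costs. Then
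$$
|C_{ik}-\tilde C_{ik}|\le\Delta_j:=\min(1,2\delta_j)\qquad(i,k\le m_j).
$$
Fix $\lambda\in\mathcal G$. We combine the layer marginals of the first instance with the costs of the second:
$$
U_j(m,n)=\max_{f\in[-1,1]^m,\ g\in[-1,1]^n}\Big\{\frac1m\sum_ia_j(x_i)f_i+\frac1n\sum_kb_j(y_k)g_k-\frac1{mn}\sum_{i,k}\psi_j(f_i+g_k-\tilde C_{ik})\Big\}.
$$
Note that $U_0=\lambda=\mathbb E\chi_0$. We bound $U_J(m_J,m_J)$ by alternating two operations.

*Enlarging the sample.* Let $1\le j<J$, $n=m_j$ and $m\in\{m_j,m_{j+1}\}$. Let $v_i,\tilde v_i$ be the first $n$ entries of row $i$ of the two cost matrices. Maximizing over $f$ gives
$$
U_j(m,n)=\max_g\Big\{\frac1n\sum_kb_j(y_k)g_k+\frac1m\sum_{i\le m}F_{j,g}(\tilde v_i,a_j(x_i))\Big\}.
$$
By (12), the $i$-th term of the last sum is within $\Delta_{j+1}(1-a_j(x_i))$ of
$$
F_{j,g}(\tilde v_i,1)+F_{j,g}(v_i,a_j(x_i))-F_{j,g}(v_i,1).
$$
Each of these three terms involves only one instance. By (R3), each of their averages changes by at most $2\eta$ when $m$ passes from $m_j$ to $m_{j+1}$, uniformly in $g$. By (R1), the remainder has average at most $\Delta_{j+1}(q_j+\eta)$ for either value of $m$. So $U_j$ changes by at most $2\Delta_{j+1}q_j+8\eta$. Repeating the argument for the columns, with $m_{j+1}$ rows, gives
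$$
U_j(m_{j+1},m_{j+1})\le U_j(m_j,m_j)+4\Delta_{j+1}q_j+16\eta.\tag{13}
$$

*Raising the cap.* Let $0\le j<J$, $m=m_{j+1}$ and $r=h_{j+1}-h_j\ge0$. At every pair $(x,y)$ and for every $u$,
$$
\psi_{j+1}(u)\ge\psi_j(u)+ur-\lambda\big(\phi(h_{j+1})-\phi(h_j)\big).\tag{14}
$$
Indeed, if $r_0\le\Lambda_j$ attains $\psi_j(u)$, then $r_0+r$ is feasible for $\psi_{j+1}(u)$. When $r>0$ we have $h_j=\Lambda_j\ge r_0$. Convexity then gives $\phi(r_0+r)-\phi(r_0)\le\phi(h_j+r)-\phi(h_j)$, which proves (14).

Apply (14) at $(x_i,y_k)$ with $u=f_i+g_k-\tilde C_{ik}$. The objective of $U_{j+1}(m,m)$ exceeds that of $U_j(m,m)$ by at most the sum of three terms. The first is
$$
\frac1m\sum_if_i\Big(a_{j+1}(x_i)-a_j(x_i)-\frac1m\sum_kr(x_i,y_k)\Big),
$$
and the second is its analogue for $g$. Each is at most $2\eta$ by (R2). The third is the average over the sampled pairs of $\chi_{j+1}-\chi_j+(\tilde C_{ik}-C_{ik})r$. By (R1) and $\mathbb Er\le q_j$, it is at most $\mathbb E(\chi_{j+1}-\chi_j)+2\eta+\Delta_{j+1}(q_j+2\eta)$. For $j=0$ we also use that $h_0,a_0,b_0,\chi_0$ are constant. Thus
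$$
U_{j+1}(m_{j+1},m_{j+1})\le U_j(m_{j+1},m_{j+1})+\mathbb E(\chi_{j+1}-\chi_j)+\Delta_{j+1}q_j+8\eta.\tag{15}
$$

Now sum (13) and (15). Using $\Delta_1=0$ and $\Delta_{j+1}\le4\cdot2^j\tau$, together with (9) and (11), we get
$$
U_J(m_J,m_J)\le\mathbb E\chi_J+5\sum_{j=1}^{J-1}\Delta_{j+1}q_j+24J\eta\le\mathcal T+\lambda\kappa+80\kappa\tau+24J\eta.
$$
For a lower bound, take $f_i=\tilde f_\lambda(\tilde x_i)$ and $g_k=\tilde g_\lambda(\tilde y_k)$. Replacing the weights $a_J,b_J$ by $1$ changes the objective by at most $2(q_J+\eta)$. Then (R1) and (11), applied to the second instance, give
$$
U_J(m_J,m_J)\ge\tilde S_\lambda-2q_J-3\eta.
$$
Both bounds hold for every $\lambda\in\mathcal G$. By (9) and (10),
$$
\tilde{\mathcal T}\le\mathcal T+80\kappa\tau+\xi/2+(24J+4)\eta\le\mathcal T+80\kappa\tau+\xi.
$$
By symmetry, $|\tilde{\mathcal T}-\mathcal T|\le80\kappa\tau+\xi$.

**Step 5: The estimator.** Given $Z_1,\dots,Z_J$, choose a representative instance satisfying (5) and let $\mathrm{Est}$ be its transport cost. If there is none, put $\mathrm{Est}=0$. Whenever the true instance is representative, Step 4 gives the claimed accuracy for all tuples satisfying (5). ∎

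### A.2 Proof of Lemma 3.4

Set
$$
\theta=\frac\epsilon8,\quad\xi=\frac{\theta^p}{6H},\quad L=\Big\lceil\frac{80p\kappa}\xi\Big\rceil,\quad\beta=e^{-(\kappa+1)/\xi},\quad T=\Big\lceil H\log\frac1\theta\Big\rceil.
$$
Apply Lemma 3.3 with this $\xi$, with $\tau=p/L$, and with failure probability $\beta/(L|\mathcal A|)$. Its error is then at most $2\xi$. Let $\widehat R$ be $R$ rounded, with error at most $\theta/4$, to a fixed grid of at most $2/\theta+2$ points.

**Sample trees.** A tree of depth $0$ from $s$ is a root labelled $s$. A tree of depth $t$ from $s$ has root $s$ and, for each action $a$, an ordered list of $m_J$ subtrees. Each subtree is generated independently by drawing a state from $\mathcal P(s,a)$ and growing a tree of depth $t-1$ from it. The labels are used in the analysis, but the estimates read only rounded rewards.

**The estimates.** For a pair of depth-$t$ trees with roots $s,s'$, we define $D_{t,\ell}\in[\theta,1]$ for every integer $\ell\le L$. Put $D_{t,\ell}=1$ if $t=0$ or $\ell\le0$. Otherwise proceed as follows.

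1. For each action $a$, form $Z_1$ by evaluating $D_{t-1,\ell}^p$ on all pairs among the first $m_1$ $a$-subtrees of the two trees. For $j\ge2$, form $Z_j$ by evaluating $D_{t-1,\ell-2^j}^p$ on all pairs among the first $m_j$.
2. Let $u_a$ be the projection of $\mathrm{Est}(Z_1,\dots,Z_J)$ onto $[\theta^p,1]$.
3. Let $\bar D_{t,\ell}$ be the projection onto $[\theta,1]$ of $\max_a\{(1-\gamma)|\widehat R(s,a)-\widehat R(s',a)|+\gamma u_a^{1/p}\}$.
4. Let $D_{t,\ell}$ be the projection of $\bar D_{t,\ell}$ onto $[D_{t,\ell-1}-1/L,\ D_{t,\ell-1}+1/L]$.

The result lies between $\bar D_{t,\ell}$ and $D_{t,\ell-1}$, and hence in $[\theta,1]$. The last projection ensures that, for every pair of trees,
$$
|D_{t,\ell}^p-D_{t,\ell'}^p|\le p\,|\ell-\ell'|/L.\tag{16}
$$

**Accuracy.** Put $\mathcal E_{t,\ell}=\gamma^t+\theta+1-\ell/L$. We prove by induction on $t$ that, for all $s,s'$ and independent trees, with probability at least $1-\beta$,
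$$
|D_{t,\ell}-d^\zeta(s,s')|\le\mathcal E_{t,\ell}\qquad\text{for all }0\le\ell\le L.\tag{17}
$$
The inequality is automatic when $t=0$ or $\ell=0$.

Fix $t\ge1$, $1\le\ell\le L$ and an action $a$. Let $\mu,\nu$ be the laws of an $a$-subtree of $s$ and of $s'$. These are distributions on finite sets. Let $C=D_{t-1,\ell}^p$, a fixed function on pairs of subtrees. By (16), the matrices $Z_j$ always satisfy (5) for this cost. Since $\mathcal T(C;\mu,\nu)\in[\theta^p,1]$, Lemma 3.3 gives
$$
|u_a-\mathcal T(C;\mu,\nu)|\le2\xi.\tag{18}
$$
By a union bound, (18) holds for all $(a,\ell)$ with probability at least $1-\beta$. We show that this event implies (17).

Let $d^\uparrow$ assign to two subtrees the $d^\zeta$-distance between their roots. Then
$$
\mathcal T\big((d^\uparrow)^p;\mu,\nu\big)=\mathcal T\big((d^\zeta)^p;\mathcal P(s,a),\mathcal P(s',a)\big).\tag{19}
$$
Indeed, projecting a coupling to the roots cannot increase its divergence. Conversely, a coupling of roots lifts with the same divergence by growing the two subtrees independently.

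Let $B$ be the set of pairs on which $|D_{t-1,\ell}-d^\uparrow|>\mathcal E_{t-1,\ell}$. By induction, $(\mu\otimes\nu)(B)\le\beta$. Data processing for the indicator of $B$ shows that every feasible coupling satisfies
$$
\omega(B)\le\frac{\kappa+\log2}{\log(1/\beta)}\le\xi.
$$
Let $D^\circ$ equal $d^\uparrow$ on $B$ and $D_{t-1,\ell}$ elsewhere. Then (18) gives $|u_a-\mathcal T((D^\circ)^p;\mu,\nu)|\le3\xi$.

For $u\ge\theta^p$ and $v\ge0$ we have $|u^{1/p}-v^{1/p}|\le\theta^{1-p}|u-v|$. Also $\|D^\circ-d^\uparrow\|_\infty\le\mathcal E_{t-1,\ell}$. Using (2) and (19),
$$
\Big|u_a^{1/p}-\mathcal T\big((d^\zeta)^p;\mathcal P(s,a),\mathcal P(s',a)\big)^{1/p}\Big|\le\mathcal E_{t-1,\ell}+\frac\theta{2H}.
$$
Rounding the rewards contributes at most a further $\theta/(2H)$. So the maximum in item 3 differs from $d^\zeta(s,s')$ by at most
$$
\gamma\mathcal E_{t-1,\ell}+(1-\gamma)\theta\le\mathcal E_{t,\ell}.
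$$
Projection onto $[\theta,1]$ preserves this bound, because $\mathcal E_{t,\ell}\ge\theta$ and $d^\zeta\in[0,1]$.

It remains to handle item 4, by induction on $\ell$. Let $I$ be the interval of radius $\mathcal E_{t,\ell}$ around $d^\zeta(s,s')$. We have shown that $\bar D_{t,\ell}\in I$. Since $\mathcal E_{t,\ell-1}=\mathcal E_{t,\ell}+1/L$, the interval in item 4 meets $I$. The projection therefore lies in $I$, which proves (17).

In particular, $\mathbb E|D_{T,L}-d^\zeta(s,s')|\le\gamma^T+\theta+\beta\le3\theta$.

**Message size.** Define sets $\mathcal I_{t,\ell}$ of tree positions, empty when $t=0$ or $\ell\le0$. Otherwise $\mathcal I_{t,\ell}$ consists of the root and, for each action:

- a copy of $\mathcal I_{t-1,\ell}$ in each of the first $m_1$ subtrees;
- for each $2\le j\le J$, a copy of $\mathcal I_{t-1,\ell-2^j}$ in each of the first $m_j$ subtrees.

These sets increase with $\ell$ and do not depend on the MDP. Hence $D_{t,\ell}$, including its use of $D_{t,\ell-1}$, reads only the positions $\mathcal I_{t,\ell}$ of each tree. Since $m_j\le2Me^{4\cdot2^j}$, induction on $t$ gives
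$$
|\mathcal I_{t,\ell}|\le Q^te^{4\ell},\qquad Q=1+2e^8|\mathcal A|JM.
$$
Let $\mathcal M$ be the set of arrays of grid values indexed by $\mathcal I_{T,L}\times\mathcal A$. Let $\rho_s$ be the law of the rounded rewards at these positions in a depth-$T$ tree from $s$, and let $D=D_{T,L}$. Then
$$
\log\log|\mathcal M|\le4L+T\log Q+c\,\Gamma.
$$
Finally, $L\le1+c_p'\kappa H/\epsilon^p$, $T\le cH\log(1/\epsilon)$ and $\log Q\le c_p'\Gamma$. ∎

### A.3 Proof of Theorem 3.5(i)

We follow Babai & Kimmel (1997). Take $\mathcal M,D,\rho_s$ from Lemma 3.4, and put $\theta=\epsilon/8$ and $k=\lceil\theta^{-2}\log(2|\mathcal M|)\rceil$. Apply Hoeffding's inequality to $k$ independent draws from $\rho_s$, with a union bound over $\mathcal M$. This shows that some list $(\sigma_1,\dots,\sigma_k)\in\mathcal M^k$ satisfies
$$
\Big|\frac1k\sum_iD(\sigma_i,\sigma')-\mathbb E_{\sigma\sim\rho_s}D(\sigma,\sigma')\Big|\le\theta\qquad\text{for all }\sigma'\in\mathcal M.
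$$
Let $\Phi(s)$ be the first such list in a fixed order.

For any state $z$ of any MDP, the number $\frac1k\sum_i\mathbb E_{\sigma'\sim\rho_z}D(\sigma_i,\sigma')$ is within $4\theta$ of $d^\zeta(s,z)$. It depends on $s$ only through $\Phi(s)$. Thus (4) holds with $8\theta=\epsilon$. There are at most $|\mathcal M|^k$ codes, and
$$
\log\log\big(|\mathcal M|^k\big)\le2\log\log|\mathcal M|+c\log(1/\epsilon).
$$
This proves (6). ∎

### A.4 Proof of Theorem 3.5(ii)

It suffices to construct a chain, since all actions may be given the same effect. Call a set of states *$\Delta$-separated* if its pairwise $d^0$-distances are at least $\Delta$.

**Codes.** Let $b\ge2$ and $0<u\le1-1/b$. There are at least $e^{2ku^2}$ words in $\{1,\dots,b\}^k$, any two of which agree in fewer than $k(1/b+u)$ places. To see this, choose words greedily. By Hoeffding's inequality, each choice excludes at most a fraction $e^{-2ku^2}$ of all words.

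If $bk$ states are arranged in $k$ groups of size $b$, each word selects a set of $k$ states, one from each group.

**A seed family.** Take $b=2$, $u=1/4$ and $k=\lfloor H\rfloor$. For each word, create a deterministic path that emits the word as rewards in $\{0,1\}$ and then enters an absorbing state of reward $0$. Since $\gamma^{H-1}\ge1/e$, the initial states are at pairwise distance at least $k/(4eH)\ge1/(8e)$. We obtain
$$
\text{a }\tfrac1{25}\text{-separated set of at least }e^{H/16}\text{ states in a deterministic chain.}\tag{20}
$$

**Lemma A.1** (Rare exits). *Suppose a chain contains a $\Delta$-separated set of $2k$ states, with $k\ge8$, and let $0<q\le1/H$. One can add at least $e^{k/8}$ states that are $(qH)^{1/p}\Delta/100$-separated and whose transition laws have entropy at most $q\log(ek/q)$.*

*Proof.* The binary code gives at least $e^{k/8}$ sets $B$ of size $k$, with $|B\setminus B'|\ge k/4$ whenever $B\ne B'$. For each $B$ add a state $s_B$ of reward $0$. It stays in place with probability $1-q$ and otherwise moves to a uniform element of $B$. Distances between old states do not change. The entropy bound follows from $-(1-q)\log(1-q)\le q$.

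Let $v=d^0(s_B,s_{B'})^p$. Every coupling of the two transition laws puts mass at least $1-2q$ on $(s_B,s_{B'})$. Each element of $B\setminus B'$ is at distance at least $\Delta$ from all of $B'$. By the triangle inequality, at most one such element is closer than $\Delta/2$ to $s_{B'}$. The others carry mass at least $q(1/4-1/k)\ge q/8$. Hence
$$
v\ge\gamma^p\Big((1-2q)v+\frac q8\Big(\frac\Delta2\Big)^p\Big).
$$
Since $1-\gamma^p(1-2q)\le(p+2)/H$ and $\gamma\ge1/2$, this gives
$$
v\ge\frac{qH}{8(p+2)}\Big(\frac\Delta4\Big)^p.
$$
Finally, $(8(p+2))^{1/p}\le24$ for $p\ge1$. ∎

**The construction.** Put
$$
\epsilon_0=\frac1{3\cdot10^5},\qquad q=\frac{(\epsilon/\epsilon_0)^p}H,\qquad w=\frac\kappa q\ge\kappa H,\qquad k_1=\lceil8w\rceil,\qquad k_2=\lfloor e^{w/2}\rfloor.
$$
Both $\log(ek_1H)$ and $\log(e/q)$ are $O_p(\Gamma)$. The hypothesis gives $\min(H,\kappa H)\ge c_p'\Gamma$. For $c_p'$ large enough, we therefore have
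$$
w\ge12,\qquad2k_1\le e^{H/16},\qquad\log(ek_1H)\le\kappa H,\qquad\log(e/q)\le w/2.
$$

Apply Lemma A.1 to (20), with $k=k_1$ and exit probability $1/H$. This yields at least $e^w\ge2k_2$ states that are $1/2500$-separated. Their transition entropies are at most $\kappa$.

Apply the lemma again to these states, with $k=k_2$ and exit probability $q$. This yields at least $e^{k_2/8}$ states that are $1.2\epsilon$-separated. Their transition entropies are at most $q(w/2+\log(e/q))\le\kappa$.

By (3), $d^\zeta=d^0$ on the whole chain. Taking $z=s$ in (4) shows that an $\epsilon$-faithful abstraction separates all states of the last family. Consequently,
$$
\log\log N_{p,\zeta}(\epsilon)\ge\log(k_2/8)\ge\frac w4=\frac{\epsilon_0^p}4\cdot\frac H{\zeta\epsilon^p}.
$$
This proves (7). ∎

### A.5 Proof of Proposition 3.2

(i) The lower bound follows from (20) and (3). For the upper bound, unrolling (1) gives
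$$
d^\infty(s,z)=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathbb E|R(s_t)-R(z_t)|
$$
for independent trajectories from $s$ and $z$.

Let $k=\lceil4/\epsilon\rceil$. For each $t<\lceil H\log(2/\epsilon)\rceil$, record the distribution function of $R(s_t)$ at $0,1/k,\dots,1$, rounded down to multiples of $1/k$. The record is monotone, so it has at most $4^{k+1}$ possible values for each $t$. Two distribution functions with the same record are within $2/k\le\epsilon/2$ in $L^1$, and so their laws are within $\epsilon/2$ in $W_1$. The map $r\mapsto\mathbb E|r-R(z_t)|$ is $1$-Lipschitz, and the omitted times contribute at most $\epsilon/2$. The records therefore define an $\epsilon$-faithful abstraction of the stated size.

(ii) We iterate the usual packing of a Wasserstein space by uniform measures on code words, as in Kleinberg & Slivkins (2010, Sec. 8). Suppose we have $n\ge e^{H/16}$ states that are $\Delta$-separated. Use the code of Appendix A.4 with $b=\lceil2H\rceil$, $k=\lfloor n/b\rfloor$ and $u=1/(2H)$. For each resulting set, add a state of reward $0$ that jumps uniformly to that set.

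Two sets share fewer than $k/H$ elements. Every coupling therefore moves mass at least $\gamma$ over distance at least $\Delta$. The new states are separated by $\gamma^{1+1/p}\Delta\ge\gamma^2\Delta$. For $H$ above an absolute constant, their number satisfies $n'\ge e^{k/(2H^2)}\ge e^{2\sqrt n}$, so $\sqrt{n'}\ge e^{\sqrt n}$.

Start from (20) and repeat $t=\lfloor H/4\rfloor$ times. This gives at least $\mathrm{tow}(t)$ states. Since $\gamma\ge e^{-2/H}$, they are separated by $\gamma^{2t}/25\ge1/(25e)>1/70$. ∎

### A.6 Proof of Corollary 3.6

Let $t=\lfloor H/4\rfloor$. For large $H$ we have $H\le1/\epsilon$. Uniformly over $\zeta\in[\epsilon,1/\epsilon]$, the right side of (6) is then at most
$$
\epsilon^{-p-3}<e^{1/\epsilon}=\log\log\mathrm{tow}(t).
$$
The encoder of Theorem 3.5(i) thus has fewer codes than there are states in the family of Proposition 3.2(ii). Two of those states share a code, which proves the first claim. The second follows by taking $z=s$ and $z=s'$ and averaging. ∎

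## B Background: Representation Size and Sampling

Calo et al. (2024; 2025) identified on-policy bisimulation metrics with transport distances between Markov chains, and gave algorithms for computing them from models and from samples. Brugère et al. (2024) studied regularized distances of this kind. Calo et al. (2026) fit small chains to large ones by differentiating the metric, and Rosas (2026) selects abstractions by a rate-distortion criterion. Closer to our question, Castro et al. (2023) obtained Euclidean embeddings for a reduced form of MICo on a given finite state space. We instead count the codes that suffice for all finite MDPs, as a function of the information budget.

The fact that passing to a Wasserstein space exponentiates covering numbers is well known (e.g., Kleinberg & Slivkins, 2010). Vershik & Gorbulsky (2007) studied the entropy of iterated Kantorovich metrics. Proposition 3.2(ii) belongs to this line of work, and we claim no novelty for it.

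Information-constrained transport was studied by Cuturi (2013) and Bai et al. (2023). For its penalized form, Genevay et al. (2019) and Rigollet & Stromme (2022) proved parametric sampling rates for a single transport problem with exactly known costs. Lemma 3.3 treats arbitrary bounded costs that are observed with graded, adversarial errors. This tolerance is what allows the recursion to match the dependence on $H$ in the lower bound.

Three ideas in the upper bound come from earlier work. Sampling trees whose size is independent of $|\mathcal S|$ are due to Kearns et al. (2002). Combining a few accurate samples with many coarse ones is the principle of multilevel Monte Carlo (Giles, 2008). The passage from independent random messages to deterministic codes is due to Babai & Kimmel (1997).
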